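# Byzantine mirror descent with few bits: the price of faults is the distance to Hilbert space

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study distributed convex learning in an arbitrary $d$-dimensional normed space. An $\alpha$-fraction of the $m$ workers is Byzantine, and in each round a worker may send only $b$ bits about its current stochastic gradient. Let $\kappa$ be the Banach–Mazur distance from the space to Euclidean space. We give an accelerated mirror descent method whose statistical error after $T$ rounds, for $\alpha$ bounded away from $1/2$, is of order $\sqrt{(1+d/b)/(mT)}+(1+\kappa/\sqrt b)\,\alpha\sqrt{\log(e/\alpha)/T}$, even if workers are corrupted adaptively. With $b=d$ this already improves the guarantee of Byzantine mirror descent with exact gradients. Up to the factor $\sqrt{\log(e/\alpha)}$, the second term is optimal in every norm when $b=1$, and both terms are optimal for every $b$ when the dual norm is 2-smooth. The method takes exponential time at the master. For a Byzantine set fixed in advance, we give a polynomial-time method that removes $\kappa$ on the probability simplex and in every $\ell_p$ norm with $1\le p\le2$.**

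## I. Introduction

A distributed learning system has two weak points: some worker machines may be compromised, and the links to the master may be too slow to carry full gradients. The two problems interact. Compression makes honest messages noisier, and a Byzantine worker can hide in that noise.

Ding, Wei, and Jovanović [1] showed how to protect mirror descent against Byzantine workers in non-Euclidean geometries, provided that each worker sends $d$ real numbers per round. We strengthen their theorem and extend it to messages of any length. The damage that Byzantine workers can do is then governed by the distance from the norm to a Euclidean one.

### A. System model

We minimize $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ over a compact convex set $\mathcal W\subset\mathbb R^d$, and $w^\star$ denotes a minimizer.

A *$b$-bit protocol* runs for $T$ rounds. In each round the master announces a query point $x\in\mathcal W$ and, for each of the $m$ workers, an *encoder*, that is, a randomized map from $\mathbb R^d$ to $\{\pm1\}^b$. The announcement may depend on earlier messages and on the master's coins. Each worker draws a fresh sample $z$ and returns the encoding of $\nabla f(x;z)$. As in [1], [10], workers keep no memory of earlier samples. Only messages to the master are constrained.

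An adversary dictates the messages of at most $\alpha m$ workers, where $\alpha<1/2$ and $\alpha m$ is an integer. It knows the instance and sees everything up to and including the current round, but it does not see future samples or coins. A *static* adversary picks its workers before the protocol starts, as in [1]. An *adaptive* adversary may take over a worker permanently at any time, even after seeing the message that the worker is about to send. We write $\Omega$ for the set of workers that are never corrupted.

### B. Related work

Alistarh, Allen-Zhu, and Li [2] obtained the Euclidean statistical rate $\tilde O(1/\sqrt{mT}+\alpha/\sqrt T)$ and showed that it is optimal up to logarithms. They also asked whether communication reduction can be made robust. The closest work to ours is [1], which carries their filter over to 2-smooth dual norms and to the simplex. In the notation of Section II, the bound of [1, Thm. 10] with the best stepsize is of order

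$$\frac{LR^2}{T}+\frac{VR\Delta}{\sqrt{mT}}+\frac{\alpha V(R+W\Delta)}{\sqrt T},\qquad \Delta\asymp R+\sqrt{\log\frac{mT}{\delta}}.\tag{1}$$

Standard unbiased compressors inflate the Euclidean noise level $V$ by a factor of about $\sqrt{d/b}$. Substituting this into (1) inflates both statistical terms.

Later work gives accelerated Euclidean methods [3], [4], combines robust aggregation with compression [5]–[8], and analyzes binary messages [9]. Without faults, Acharya et al. [10] proved that $b$-bit gradients cost a factor $\sqrt{d/b}$ in $\ell_p$ geometries. For estimation from one message per user, Cheu, Smith, and Ullman [11] and Acharya, Sun, and Zhang [12] showed that information constraints can amplify manipulation, by an amount that differs among the $\ell_p$ problems they consider. General norms are studied for statistical queries in [13], and Euclidean online robust mean estimation is studied in [14]. We know of no earlier result that determines the joint cost of faults and compression in general norms.

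Several ingredients below are borrowed. The acceleration scheme is Lan's [15], and the encoder is a form of the hemisphere mechanism [16], [11]. Comparing subsets through their intersection comes from resilience [17], and the implicit update is a conceptual prox step as in [18]. The lower bound uses the duality behind Kwapień's theorem [19] and Fisher information estimates of the type proved in [20]. Section V combines the filter of [1], [2], the random assignment of coordinates in [11], and Kashin-type lifts as used in [21].

### C. Our contributions

Theorem 8 gives an error bound for every norm and every $b\ge1$, against adaptive adversaries. Compression multiplies the Byzantine term by only $1+\kappa/\sqrt b$. In Euclidean space, one bit therefore suffices to keep this term free of the dimension. At $b=d$, the theorem replaces $1/T$ in (1) by $\tilde O(1/T^2)$, removes $\log(mT)$ from the statistical terms, and removes $R$ from the Byzantine term.

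Theorem 11 shows that the factor $1+\kappa/\sqrt b$ is necessary, even for interactive protocols. This holds in every norm for $b=1$, and up to the type-2 constant of the dual norm for all $b$.

Theorem 13 removes $\kappa$ in $\ell_p$ geometries, in polynomial time, when the adversary is static. With one-bit messages in $\ell_1$, adaptive corruption is thus more harmful than static corruption by a factor of nearly $\sqrt d$.

These results have limits. The method behind Theorem 8 is not computationally efficient, and its bound has a factor $(1-2\alpha)^{-1/2}$ that (1) does not have. The lower bound assumes $T\ge d^4$ and does not cover workers that store past gradients. We do not claim that the terms involving $L$ are optimal.

### D. Organization of the paper

Section II collects the tools, and Section III states the algorithm. Section IV proves the upper and lower bounds. Section V treats the simplex and related geometries, and Section VI lists open questions. Auxiliary proofs are in the Appendix.

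## II. Preliminaries

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and let $W>0$ be the diameter of $\mathcal W$. For $A\succ0$ we write $|g|_A=(g^\top A^{-1}g)^{1/2}$. The letter $C$ denotes absolute constants, and $\delta\in(0,1)$ is the failure probability.

*Assumption 1:* The function $F$ is convex, and for all $w,w'\in\mathcal W$,
$$\|\nabla F(w)\|_*\le G,\qquad \|\nabla F(w)-\nabla F(w')\|_*\le L\|w-w'\|.$$
Stochastic gradients are unbiased and satisfy $\|\nabla f(w;z)-\nabla F(w)\|_*\le V$ almost surely, where $V>0$. The master knows $G,L,V$ and $\alpha$.

*Definition 1:* A mirror map $\Phi$ is continuous and 1-strongly convex on $\mathcal W$. It is differentiable at the starting point $w_0$ and at all points produced by the prox step
$$\operatorname{Prox}(w,\xi)=\operatorname*{argmin}_{u\in\mathcal W}\ \eta\langle\xi,u\rangle+D(u,w),$$
where $D$ is the Bregman divergence of $\Phi$ and $\eta>0$. We set $R^2=\max_{u\in\mathcal W}D(u,w_0)$.

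Strong convexity gives $W\le\sqrt8R$. The optimality condition for $w^+=\operatorname{Prox}(w,\xi)$ gives the usual inequality
$$\eta\langle\xi,w^+-u\rangle\le D(u,w)-D(u,w^+)-D(w^+,w),\qquad u\in\mathcal W.\tag{2}$$

Given prox points $w_1,\dots,w_K$, put $a_k=k/K$, $\bar w_0=w_0$, and
$$x_k=\frac{(k-1)\bar w_{k-1}+2w_{k-1}}{k+1},\qquad \bar w_k=\frac{(k-1)\bar w_{k-1}+2w_k}{k+1},\qquad \nabla_k=a_k\nabla F(x_k).\tag{3}$$

*Lemma 1:* If $\eta\le K/(4L)$, then $F(\bar w_K)-F(w^\star)\le2E/K$, where
$$E=\sum_{k=1}^K\Big(\langle\nabla_k,w_k-w^\star\rangle+\frac{D(w_k,w_{k-1})}{2\eta}\Big).$$

*Proof:* See Appendix A. ∎

*Definition 2:* The Banach–Mazur distance $\kappa$ is the least number such that $|\cdot|_A\le\|\cdot\|_*\le\kappa|\cdot|_A$ for some $A\succ0$. Let $\mathcal C=\operatorname{conv}\{xx^\top:\|x\|_*=1\}$. The Gaussian type-2 constant $\tau$ of the dual norm is given by $\tau^2=\max_{A\in\mathcal C}\mathbb E_{\gamma\sim N(0,A)}\|\gamma\|_*^2$.

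We use John's theorem [22] in the following form: if $\{g:|g|_{\Sigma_{\rm J}}\le1\}$ is the ellipsoid of least volume containing the dual unit ball, then $\Sigma_{\rm J}/d\in\mathcal C$. One always has $1\le\tau\le\kappa\le\sqrt d$. For $\ell_p$ we have $\kappa=d^{|1/p-1/2|}$. For the nuclear norm on square matrices with $d$ entries, $\kappa=d^{1/4}$.

*Lemma 2:*

(1) There is $\Sigma\succ0$ with $\Sigma\preceq2\Sigma_{\rm J}$ and $|\cdot|_\Sigma\le\|\cdot\|_*\le\sqrt2\kappa|\cdot|_\Sigma$.

(2) There are $\Sigma_1,\Sigma_2\in\mathcal C$ with $\Sigma_1\succeq\kappa^2\Sigma_2/2$ and $\Sigma_1\succeq\Sigma_{\rm J}/(2d)$.

*Proof:* See Appendix B. ∎

*Definition 3:* The *sign encoder* has a center $c\in\mathbb R^d$ and a range $S>0$. The master announces independent vectors $\gamma_1,\dots,\gamma_b\sim N(0,\Sigma)$, drawn afresh for every worker and round. A worker with gradient $g$ sends
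$$y_j=\varepsilon_j\operatorname{sign}\big(\gamma_j^\top\Sigma^{-1}(g-c)\big),\qquad j=1,\dots,b,$$
where $\operatorname{sign}(0)=1$ and the $\varepsilon_j$ are independent signs with mean $\min\{1,|g-c|_\Sigma/S\}$. The master decodes
$$\hat g=c+\sqrt{\frac\pi2}\,\frac Sb\sum_{j=1}^b y_j\gamma_j.$$
The pair $(c,S)$ is *valid* at $x$ if $|c-\nabla F(x)|_\Sigma\le S-V$.

Two noise levels enter the analysis:
$$\Gamma^2=V^2(1+d/b),\qquad \sigma^2=V^2(1+\kappa^2/b).$$
The first controls the total size of a decoded error, and the second controls its size in one direction.

*Lemma 3:* Let $g_1,g_2,\dots$ be finitely many independent stochastic gradients at $x$, encoded independently with the same valid pair $(c,S)$. Let $\omega_i$ be real coefficients.

(1) Conditionally on the $g_i$, every convex $\phi$ satisfies
$$\mathbb E\,\phi\Big(\sum_i\omega_i(\hat g_i-g_i)\Big)\le\mathbb E\,\phi\big(\sqrt{2\pi/b}\,S\|\omega\|_2\gamma\big),\qquad\gamma\sim N(0,\Sigma).$$

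(2) Let $S=7V$. Let $\phi$ be convex, $W$-Lipschitz and $4\eta$-smooth with respect to $\|\cdot\|_*$, with $\phi(0)=0$. Then for every $\lambda>0$,
$$\frac1\lambda\log\mathbb E\exp\Big(\lambda\phi\Big(\sum_i\omega_i(\hat g_i-\nabla F(x))\Big)\Big)\le C\|\omega\|_2^2\big(\eta\Gamma^2+\lambda W^2\sigma^2\big).$$

*Proof:* See Appendix C. ∎

## III. Byzantine mirror descent with few bits

A filter that tests workers one at a time must tolerate noise of level $\Gamma$ from each of them. All Byzantine workers can then spend this tolerance in the same direction. To pay only $\sigma$ for them, we compare sets of workers.

Let $\mathcal H$ be the family of subsets of $[m]$ of size $(1-\alpha)m$. Any two of its members share at least $\nu=(1-2\alpha)m$ workers. A *block* is a sequence of rounds that use sign encoders with the same $x$, $c$ and $S$. For a nonempty $I\subseteq[m]$, let $\bar g^I$ be the average of all decoded messages from $I$ in the block.

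The master maintains a probability vector $\mu_k$ on $\mathcal H$ and an auxiliary point $u_k^H$ for each $H\in\mathcal H$. Given vectors $g_k^I$, it sets $\zeta_k^{HJ}=g_k^H-g_k^{H\cap J}$ and solves the system

$$\begin{aligned}
\xi_k&=\sum_{J\in\mathcal H}\mu_k(J)g_k^J,\qquad w_k=\operatorname{Prox}(w_{k-1},\xi_k),\\
u_k^H&=\operatorname{Prox}(u_{k-1}^H,\,g_k^H-\xi_k),\qquad \Delta_k^H=D(u_k^H,u_{k-1}^H)/(2\eta),\\
M_k(H,J)&=\langle\zeta_k^{HJ},w_k-u_k^J\rangle-\langle\zeta_k^{JH},w_k-u_k^H\rangle+\Delta_k^J-\Delta_k^H,\\
\mu_k(H)&\propto\mu_{k-1}(H)\exp\Big(\lambda\sum_{J\in\mathcal H}\mu_k(J)M_k(H,J)\Big).
\end{aligned}\tag{4}$$

Read from top to bottom, (4) is a continuous map from the probability vectors on $\mathcal H$ to themselves. A solution therefore exists by Brouwer's theorem. Here and below, we choose the lexicographically smallest element of a compact solution set, so all choices are measurable.

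Two facts motivate (4). The matrix $M_k$ is skew-symmetric. Also, if $H$ is honest, then $\zeta_k^{HJ}$ involves only honest messages and the unknown gradient cancels from it, whatever $J$ is.

The parameters are
$$r=\Big\lceil\log_2\Big(2+\frac GV\Big)\Big\rceil,\quad n=\Big\lceil\frac{128\pi(m+d+\log(2T/\delta))}{b\nu}\Big\rceil,\quad h=rn,\quad K=\Big\lfloor\frac T{2h}\Big\rfloor,$$
$$\eta=\min\Big\{\frac K{4L},\frac R\Gamma\sqrt{\frac{\nu h}K}\Big\},\qquad\lambda=\frac1{W\sigma}\sqrt{\frac{\nu h\log(6|\mathcal H|/\delta)}{\alpha K}},$$
with $\lambda=1$ if $\alpha=0$.

> **Algorithm 1** Byzantine mirror descent with $b$-bit messages
>
> Set $u_0^H=w_0$ for all $H$, and let $\mu_0$ be uniform. For $k=1,\dots,K$:
>
> 1. Take the query point $x_k$ from (3). Set $c=0$ and $S=G+V$.
> 2. *(Centering.)* Repeat the following $r$ times. Run a block of $n$ rounds. Find $c'$ such that some $H\in\mathcal H$ satisfies $|\bar g^I-c'|_\Sigma\le V+S/4$ for all $I\subseteq H$ with $|I|\ge\nu$. Set $c\leftarrow c'$ if such a point exists, and set $S\leftarrow3V+S/2$.
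> 3. *(Main block.)* Run a block of $h$ rounds with center $c$ and range $7V$. Set $g_k^I=a_k\bar g^I$.
> 4. Solve (4), and form $\bar w_k$ by (3).
>
> Output $\bar w_K$.

## IV. Convergence analysis

For the analysis, every worker draws a sample and computes its honest message in every round, even when it is corrupted. A tilde marks averages formed from these honest messages. Thus $g_k^I=\tilde g_k^I$ for $I\subseteq\Omega$. Given everything before a block, the honest messages in that block are independent.

### A. Three events

*Proposition 4:* With probability at least $1-\delta/2$, every block uses a valid pair $(c,S)$. Call this $\mathsf{Event}_A$.

*Proof:* See Appendix D. ∎

Define
$$\phi_k(\zeta)=\max_{w\in\mathcal W}\ \langle\zeta,w-w^\star\rangle-\frac{D(w,w_{k-1})}{4\eta},$$
$$\phi_k^{HJ}(\zeta)=\max_{u,u'\in\mathcal W}\ \langle\zeta,u'-u\rangle-\frac{D(u,u_{k-1}^H)+D(u',u_{k-1}^J)}{2\eta}.$$
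These functions are determined before the $k$th main block. They are convex and $W$-Lipschitz, and they vanish at zero. They are $4\eta$-smooth because the conjugate of a $1/a$-strongly convex function is $a$-smooth. Hence Lemma 3(2) applies to them.

Summing over the steps $k$ whose main block is valid, let
$$E_1=\sum_k\phi_k\big(\nabla_k-\tilde g_k^{[m]}\big),\qquad E_2(H)=\sum_k\phi_k\big(\tilde g_k^{[m]}-\tilde g_k^H\big),$$
$$E_3(H)=\frac1\lambda\sum_k\log\sum_J\mu_{k-1}(J)\exp\big(\lambda\phi_k^{HJ}(\tilde g_k^H-\tilde g_k^{H\cap J})\big).$$

*Proposition 5:* With probability at least $1-\delta/6$,
$$E_1\le C\Big(\frac{K\eta\Gamma^2}{mh}+W\sigma\sqrt{\frac{K\log(6/\delta)}{mh}}\Big).$$
Call this $\mathsf{Event}_B$.

*Proof:* See Appendix E. ∎

*Proposition 6:* With probability at least $1-\delta/3$, every $H\in\mathcal H$ satisfies
$$\frac{\log|\mathcal H|}\lambda+E_2(H)+E_3(H)\le C\Big(\frac{K\eta\Gamma^2}{\nu h}+W\sigma\sqrt{\frac{\alpha K\log(6|\mathcal H|/\delta)}{\nu h}}\Big).$$
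Call this $\mathsf{Event}_C$.

*Proof:* See Appendix E. ∎

### B. Key upper bound

The next inequality is deterministic, and it requires nothing of the Byzantine messages.

*Lemma 7:* On $\mathsf{Event}_A$, every $H\in\mathcal H$ with $H\subseteq\Omega$ satisfies
$$E\le\frac{2R^2}\eta+\frac{\log|\mathcal H|}\lambda+E_1+E_2(H)+E_3(H).$$

*Proof:* See Appendix F. ∎

### C. Statistical error bound

*Theorem 8:* Let $\|\cdot\|$ be any norm, let Assumption 1 hold, and let $b\ge1$, $\alpha<1/2$ and $T\ge2h$. Against every adaptive adversary, Algorithm 1 satisfies, with probability at least $1-\delta$,

$$\begin{aligned}F(\bar w_K)-F(w^\star)\le{}&\frac{CLR^2h^2}{T^2}+\frac{CVR}{\sqrt{1-2\alpha}}\sqrt{\frac{1+d/b}{mT}}\\&+\frac{CVW}{\sqrt{1-2\alpha}}\Big(1+\frac\kappa{\sqrt b}\Big)\Big(\alpha\sqrt{\frac{\log(e/\alpha)}T}+\sqrt{\frac{\log(2/\delta)}{mT}}\Big).\end{aligned}\tag{5}$$

Here
$$h\le\frac{C\log(2+G/V)}{1-2\alpha}\Big(1+\frac{d+\log(2T/\delta)}{bm}\Big).$$

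*Proof:* The three events hold together with probability at least $1-\delta$. Choose $H\in\mathcal H$ with $H\subseteq\Omega$. This set may depend on the whole run, which is allowed because $\mathsf{Event}_C$ covers every $H$. Since $\log|\mathcal H|\le\alpha m\log(e/\alpha)$, Lemmas 1 and 7 give
$$F(\bar w_K)-F(w^\star)\le C\Big(\frac{R^2}{\eta K}+\frac{\eta\Gamma^2}{\nu h}+W\sigma\sqrt{\frac{\alpha^2m\log(e/\alpha)+\log(6/\delta)}{\nu hK}}\Big).$$
By the choice of $\eta$, the first two terms in the parentheses sum to at most $4LR^2/K^2+2R\Gamma/\sqrt{\nu hK}$. Substituting $hK\ge T/4$ and $\nu=(1-2\alpha)m$ gives (5). ∎

*Remark 1:* Take $b=d$, with $\alpha$ bounded away from $1/2$. Then $\kappa/\sqrt b\le1$, $h$ is polylogarithmic, and (5) is of order
$$\frac{LR^2h^2}{T^2}+\frac{V\big(R+W\sqrt{\log(2/\delta)}\big)}{\sqrt{mT}}+\alpha VW\sqrt{\frac{\log(e/\alpha)}T}.$$
For $T\ge h^2$, this improves (1) term by term. It uses one bit per dimension, does not require a 2-smooth dual, and holds against a stronger adversary.

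### D. Lower bound

We use linear losses $f(w;z)=\langle z,w\rangle$. The first lemma shows that an adaptive adversary can erase all evidence of a change in the data. The cost per worker is about the square root of the information that the worker would have revealed.

*Lemma 9:* Fix a protocol and two mutually absolutely continuous sample laws $\mathcal D_0,\mathcal D'$. Let $p_t^i,q_t^i$ be the corresponding laws of worker $i$'s honest message in round $t$, given the announcement. Let $\mathbb P_0$ be the law of the master's view under $\mathcal D_0$ without corruption, and set
$$\mathcal K_i=\sum_t\mathbb E_0\operatorname{KL}(p_t^i\|q_t^i).$$
When the samples come from $\mathcal D'$, there is an adaptive adversary without a budget that makes the master's view have law $\mathbb P_0$ and corrupts worker $i$ with probability at most $\mathcal K_i+\sqrt{8\mathcal K_i}$.

*Proof:* See Appendix G. ∎

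*Lemma 10:* Let $(\chi,\mathcal I)$ be either $(1,2^b)$ or $(\sqrt{32}\,\tau,\min\{3b,d\})$. There is a symmetric law $\mathcal D_0$ on the dual unit ball with covariance $\Sigma_0\succeq\Sigma_1/\chi^2$ and the following property. For every $b$-bit encoder, with output law $p$ and conditional means $z_y=\mathbb E_0[z\mid y]$,
$$\sum_yp(y)|z_y|_{\Sigma_0}^2\le\mathcal I.$$

*Proof:* See Appendix H. ∎

*Theorem 11:* Let $\|\cdot\|$ be any norm and let $T\ge d^4$. In each of the following settings, every $b$-bit protocol has at least the stated error with probability at least $1/8$, on some linear instance that satisfies Assumption 1 with $G\le V$.

(1) On the unit ball, against a suitable adaptive adversary:
$$\frac{\alpha V}{C\sqrt T}\Big(1+\frac\kappa{\min\{2^{b/2},\tau\sqrt b\}}\Big).$$

(2) On a fixed parallelepiped inside the unit ball, without corruption:
$$\frac V{C\tau}\sqrt{\frac{1+d/b}{mT}}.$$

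*Proof:* Scale so that $V=2$, and choose coordinates in which $\Sigma_{\rm J}$ is the identity. Then $\|\cdot\|_2\le\|\cdot\|_*$. Take $\mathcal D_0$ from Lemma 10. By Lemma 2(2), the operator norm of $\Sigma_0^{-1}$ is at most $2d\chi^2$.

Put $c_0=1/25$ and consider any $\theta$ with $\|\theta\|_2\le c_0\sqrt d/(\chi\sqrt T)$. Since $\chi\le\sqrt{32d}$ and $T\ge d^4$, we have $|\theta^\top\Sigma_0^{-1}z|\le1/2$ on the dual unit ball. Hence
$$d\mathcal D_\theta=(1+\theta^\top\Sigma_0^{-1}z)\,d\mathcal D_0$$
is a probability law. Its mean is $\theta$, so $F(w)=\langle\theta,w\rangle$, and it satisfies Assumption 1. An encoder has output law $q_\theta(y)=p(y)(1+\theta^\top\Sigma_0^{-1}z_y)\ge p(y)/2$. Bounding KL by the chi-square divergence gives
$$\operatorname{KL}(q_\theta\|q_{\theta'})\le2\sum_yp(y)\big((\theta-\theta')^\top\Sigma_0^{-1}z_y\big)^2.\tag{6}$$

*Part (1).* Assume $\alpha>0$. Let $X$ be a symmetric, finitely supported random vector with $\|X\|_*=1$ and covariance $\Sigma_2$. Put $\theta=\epsilon X$ with $\epsilon=c_0\alpha\kappa/(\chi\sqrt{\mathcal IT})$. Then
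$$\mathbb E\,\theta\theta^\top\preceq\frac{2\epsilon^2}{\kappa^2}\Sigma_1\preceq\frac{2c_0^2\alpha^2}{\mathcal IT}\Sigma_0.$$
By (6), every encoder satisfies $\mathbb E_\theta\operatorname{KL}(q_0\|q_\theta)\le4c_0^2\alpha^2/T$.

Apply Lemma 9 with $\mathcal D'=\mathcal D_\theta$. The law $\mathbb P_0$ does not depend on $\theta$, so $\mathbb E_\theta\mathcal K_i\le4c_0^2\alpha^2$. By Jensen's inequality, the expected number of corruptions is at most
$$m\big(4c_0^2\alpha^2+\sqrt{32}\,c_0\alpha\big)\le\alpha m/4.$$
Let the adversary stop corrupting new workers when it reaches its budget. By Markov's inequality, this changes the run with probability at most $1/4$.

In the unmodified run, the output $\hat w$ is independent of $\theta$. By symmetry, $\langle\theta,\hat w\rangle\ge0$ with probability at least $1/2$, and in that case the error is at least $\|\theta\|_*=\epsilon$. So for some $\theta$, the budgeted adversary forces error at least $\epsilon$ with probability at least $1/4$.

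The two choices of $(\chi,\mathcal I)$ give the term containing $\kappa$. For the remaining term, run the same argument with $z=\pm x$ on the line spanned by a dual unit vector $x$. There $d=\kappa=\chi=\mathcal I=1$.

*Part (2).* Use the second choice of $(\chi,\mathcal I)$ and the domain $\mathcal W=d^{-1/2}[-1,1]^d$. It lies in the unit ball because $\|\cdot\|\le\|\cdot\|_2$. Let $\theta=\epsilon\omega/\sqrt d$, where $\omega$ is uniform on $\{\pm1\}^d$ and $\epsilon=(c_0/\chi)\sqrt{d/(\mathcal ImT)}$.

Write $\mathbb P_\omega$ for the law of the master's view, and $\omega^j$ for $\omega$ with entry $j$ flipped. The chain rule and (6) give
$$\sum_j\operatorname{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le mT\cdot\frac{8\epsilon^2}d\cdot2d\chi^2\mathcal I=16c_0^2d.$$
By Pinsker's inequality, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$ is at most $1/2$ on average over $j$.

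The error equals $(\epsilon/d)\sum_j(1+\sqrt d\,\omega_j\hat w_j)$. Each $|\mathbb E\sqrt d\,\omega_j\hat w_j|$ is at most the mean of the $j$th total variation distance, so the expected error is at least $\epsilon/2$. The error never exceeds $2\epsilon$. It is therefore at least $\epsilon/4$ with probability at least $1/8$. ∎

*Remark 2:* Take $b=1$, $0<\alpha\le1/3$, and the unit ball as the domain. Let $m$ and $T$ be large enough that the Byzantine term dominates (5). For every norm, the optimal error at confidence $0.9$ then lies between
$$\frac{\alpha V\kappa}{C\sqrt T}\qquad\text{and}\qquad\frac{C\alpha V\kappa\sqrt{\log(e/\alpha)}}{\sqrt T}.$$

If the dual norm is 2-smooth, as in [1, Thm. 10], then $\tau$ and $R$ are bounded in terms of the smoothness constant; take $\Phi$ to be a mollified multiple of $\|\cdot\|^2$. Both statistical terms of (5) are then optimal for every $b$, in the worst case over domains, up to that constant and $\sqrt{\log(e/\alpha)}$. For $\ell_1$ and the nuclear norm, $\tau$ and $R$ are $O(\sqrt{\log d})$.

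Up to these factors, $\kappa^2$ bits are necessary and sufficient to retain the uncompressed Byzantine term. This means one bit in $\ell_2$, $d^{2/p-1}$ bits in $\ell_p$ for $1\le p\le2$, and $\sqrt d$ bits in the nuclear norm.

## V. Probability simplex case

The $\ell_1$ norm has the largest possible $\kappa$. We now show that a static adversary cannot exploit this. The argument applies whenever we are given $U\in\mathbb R^{N\times d}$ with
$$\|w\|\le\|Uw\|_1\le2\|w\|\qquad\text{for all }w.\tag{7}$$
For the simplex, $U$ is the identity, and the entropy map with uniform $w_0$ has $R^2=\log d$. For $\ell_p$ with $1<p\le2$, such a matrix exists with $N\le C_pd$ [23], [24].

By the Hahn–Banach theorem, each $g$ has a lift $\ell(g)\in\mathbb R^N$ with $U^\top\ell(g)=g$ and $\|\ell(g)\|_\infty\le\|g\|_*$. We fix one such map, computed by linear programming. We also have $\|U^\top y\|_*\le2\|y\|_\infty$.

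**Committees.** Set
$$q_0=\Big\lceil\frac{4\log(4N/\delta)}{(1-2\alpha)^2}\Big\rceil,\qquad q=\min\Big\{m,\max\Big\{q_0,\Big\lceil\frac{mb}N\Big\rceil\Big\}\Big\},\qquad s=\Big\lceil\frac{Nq}{mb}\Big\rceil.$$
Order the workers uniformly at random. For $j\in[N]$, committee $j$ consists of the workers in positions $(j-1)q+1,\dots,jq$ modulo $m$. Each worker sits on at most $sb$ committees.

In a *sweep* of $s$ rounds, each member of committee $j$ sends one bit for that committee. The bit is read as $\pm S$, and its mean is $\ell(g-c)_j$ clipped to $[-S,S]$, where $g$ is the worker's current gradient. In this section, $(c,S)$ is *valid* if $\|c-\nabla F(x)\|_*\le S-V$. For a valid pair no clipping occurs.

**Centering.** Step $k$ queries the point $x_k$ of (3), starting from $c=0$ and $S=G+V$. Let $n'=\lceil128\log(8NmT/\delta)\rceil$, and repeat the following $r$ times. Run $n'$ sweeps, average each member's reports, and let $y(j)$ be the median of these averages in committee $j$. Then set $c\leftarrow c+U^\top y$ and $S\leftarrow V+S/4$.

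Call the resulting center $c_k$. Run one more sweep with range $2V$, and let $y_k^{ij}$ be $a_k$ times the report of worker $i$ to committee $j$. There are $K=\lfloor T/(s(rn'+1))\rfloor$ steps.

**Filter.** Let $v_k=U(w_{k-1}-w_0)$ and
$$A_k^{ij}=\sum_{l\le k}v_l(j)y_l^{ij},\qquad B_k^{ij}=\sum_{l\le k}y_l^{ij},\qquad Q_k^j=\Big(\frac{W^2}{N^2}+\sum_{l\le k}v_l(j)^2\Big)^{1/2}.$$
Set $\Lambda=2V\sqrt{2\log(36N^2mT^2/\delta)}$. Member $i$ is permanently discarded from committee $j$ once $A_k^{ij}$ is more than $2\Lambda Q_k^j$ from its median, or $B_k^{ij}$ is more than $2\Lambda\sqrt K$ from its median. Medians are taken over all $q$ original members. Let $\hat y_k(j)$ be the average of $y_k^{ij}$ over the members that remain after the test at step $k$, or zero if none remain.

**Update.** The filter alone leaves an error proportional to $\sum_jQ_K^j$, which is large if the iterates visit many coordinates. We cancel it with a penalty. Put
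$$\bar\alpha=\alpha+\sqrt{\frac{\log(4N/\delta)}{2q}},\qquad\beta=3\Lambda\Big(\frac1{\sqrt q}+3\bar\alpha\Big),\qquad\psi_k(j)=\frac{\beta v_k(j)}{Q_k^j+Q_{k-1}^j}.$$
With $\eta=\min\{K/(4L),R/(\beta\sqrt K)\}$, set
$$\xi_k=a_kc_k+U^\top(\hat y_k+\psi_k),\qquad w_k=\operatorname{Prox}(w_{k-1},\xi_k).$$
The method runs in polynomial time given the prox step, which is explicit on the simplex.

*Lemma 12:* Against a static adversary, the following holds with probability at least $1-\delta$. We have $\xi_k-\nabla_k=U^\top(e_k+\psi_k)$ for vectors $e_k$ that satisfy, for all $j$ and $k$,
$$|e_k(j)|\le\beta,\qquad\Big|\sum_{l\le K}e_l(j)\Big|\le\beta\sqrt K,\qquad\Big|\sum_{l\le K}v_l(j)e_l(j)\Big|\le\beta Q_K^j.$$

*Proof:* See Appendix I. ∎

*Theorem 13:* Let (7) and Assumption 1 hold, and let $b\ge1$, $\alpha<1/2$ and $T\ge s(rn'+1)$. Against every static adversary, with probability at least $1-\delta$,
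$$F(\bar w_K)-F(w^\star)\le\tilde O\Big(\frac{LR^2s^2}{T^2}+VR\sqrt{\frac{1+N/b}{mT}}+\alpha VR\sqrt{\frac sT}\Big),$$
where $\tilde O$ hides powers of logarithms of $N,m,T,1/\delta$ and $2+G/V$. If $b\ge N$, then $s=1$. If $\alpha$ is bounded away from $1/2$, then $s=\tilde O(1+N/(bm))$, and the last term can be replaced by $\alpha VR/\sqrt T$ for every $b$.

*Proof:* Work on the event of Lemma 12. Since $|\psi_k(j)|\le\beta$, we have $\|\xi_k-\nabla_k\|_*\le4\beta$. Let $v^\star=U(w^\star-w_0)$. Inequality (2) and Young's inequality give
$$E\le\frac{R^2}\eta+16\eta K\beta^2+\sum_k\langle e_k+\psi_k,v^\star-v_k\rangle.$$
The penalty telescopes: $\sum_k\psi_k(j)v_k(j)=\beta(Q_K^j-W/N)$. Lemma 12 therefore yields
$$-\sum_k\langle e_k+\psi_k,v_k\rangle\le\beta W.$$

For the term with $v^\star$, note that $|v_k(j)|\le2W$. Hence
$$\sum_k\frac{v_k(j)^2}{(Q_k^j)^2}\le2\log\frac{Q_K^j}{Q_0^j}\le\log(1+4N^2K).$$
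Cauchy–Schwarz and $\|v^\star\|_1\le2W$ now give
$$\sum_k\langle e_k+\psi_k,v^\star\rangle\le2W\beta\sqrt K\Big(1+\sqrt{\log(1+4N^2K)}\Big).$$
By Lemma 1, the error is $\tilde O(LR^2/K^2+R\beta/\sqrt K)$.

We have $1/K=\tilde O(s/T)$ and $\beta=\tilde O(V(q^{-1/2}+\alpha))$. Since $q\ge\min\{m,mb/N\}$, we also have $s/q\le1/m+2N/(mb)$. This proves the displayed bound. Finally, $s\le\lceil N/b\rceil$ and $s\le2+N(q_0+1)/(mb)$, which give the last two claims. ∎

*Remark 3:* On the simplex, with $m\ge d$, $\alpha\le1/3$ and one bit per message, the error is
$$\tilde O\Big(\frac L{T^2}+V\sqrt{\frac d{mT}}+\frac{\alpha V}{\sqrt T}\Big).$$
Thus the logarithmic dimension dependence of [1, Thm. 11] survives in the Byzantine term. The same bound holds on the $\ell_1$ ball. For linear losses and $m\ge d/\alpha^2$, it is $\tilde O(\alpha V/\sqrt T)$. By Theorem 11, an adaptive adversary forces error $\Omega(\alpha V\sqrt{d/T})$ on the same domain when $T\ge d^4$.

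## VI. Conclusion

Byzantine mirror descent can be run in any norm with messages of any length. Under adaptive corruption, compression multiplies the cost of faults by $1+\kappa/\sqrt b$, and the lower bound shows that this dependence on the geometry is necessary. Under static corruption, the factor disappears in $\ell_p$ for $1\le p\le2$.

Three questions remain open here: whether the factor $\sqrt{\log(e/\alpha)}$ can be removed, for which norms (5) is attainable in polynomial time, and which quantity replaces $\kappa$ for static adversaries in a general norm.

## Appendix

### A. Proof of Lemma 1

Let $P_k=\sum_{l\le k}a_l=k(k+1)/(2K)$. Then $\bar w_k-x_k=(a_k/P_k)(w_k-w_{k-1})$ and $a_k^2/P_k\le2/K$. Smoothness, followed by convexity, gives
$$\begin{aligned}P_kF(\bar w_k)&\le P_k\big(F(x_k)+\langle\nabla F(x_k),\bar w_k-x_k\rangle\big)+\frac LK\|w_k-w_{k-1}\|^2\\&\le P_{k-1}F(\bar w_{k-1})+a_kF(w^\star)+\langle\nabla_k,w_k-w^\star\rangle+\frac{2L}KD(w_k,w_{k-1}).\end{aligned}$$
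Sum over $k$, and use $2L/K\le1/(2\eta)$ and $P_K\ge K/2$.

### B. Proof of Lemma 2

(1) Let $A$ attain $\kappa$ in Definition 2, and take $\Sigma^{-1}=(A^{-1}+\Sigma_{\rm J}^{-1})/2$. Both $|\cdot|_A$ and $|\cdot|_{\Sigma_{\rm J}}$ are at most $\|\cdot\|_*$, hence so is $|\cdot|_\Sigma$. The other claims follow from $\Sigma^{-1}\succeq A^{-1}/2$ and $\Sigma^{-1}\succeq\Sigma_{\rm J}^{-1}/2$.

(2) Suppose that the compact convex set $\mathcal C-\kappa^2\mathcal C$ misses the positive semidefinite cone. Strict separation gives $B\succeq0$ with $x^\top Bx<\kappa^2y^\top By$ for all dual unit vectors $x,y$. Then $B\succ0$, and by compactness $B$ defines a Euclidean norm with distortion less than $\kappa$. This contradicts the definition of $\kappa$. So there are $\Sigma',\Sigma_2\in\mathcal C$ with $\Sigma'\succeq\kappa^2\Sigma_2$. Take $\Sigma_1=(\Sigma'+\Sigma_{\rm J}/d)/2$.

### C. Proof of Lemma 3

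(1) Condition on $g$. Validity gives $|g-c|_\Sigma\le S$, so $Y=y_j\gamma_j$ has mean $\sqrt{2/\pi}\,(g-c)/S$. Hence $\mathbb E\hat g=g$.

Let $Y'$ be an independent copy of $Y$, and let $\varepsilon$ be an independent uniform sign. Since $\varepsilon Y\sim N(0,\Sigma)$, every convex $\phi$ satisfies
$$\mathbb E\phi(Y-\mathbb EY)\le\mathbb E\phi(\varepsilon(Y-Y'))\le\mathbb E\phi(2\varepsilon Y)=\mathbb E\phi(2\gamma).$$
Apply this to one bit at a time, conditioning on the others, and add the resulting independent Gaussians.

(2) The function $e^{\lambda\phi}$ is convex. By part (1), we may replace the argument of $\phi$ by
$$Z=\sum_i\omega_i(g_i-\nabla F(x))+\sqrt{2\pi/b}\,S\|\omega\|_2\gamma,$$
where $\gamma$ is independent of the $g_i$.

We first bound the mean. By smoothness, adding an independent centered vector $X$ to the argument increases $\mathbb E\phi$ by at most $2\eta\mathbb E\|X\|_*^2$. By convexity, replacing $\gamma$ with an $N(0,2\Sigma_{\rm J})$ vector does not decrease $\mathbb E\phi$. By John's theorem, that vector is a sum of independent one-dimensional Gaussians whose expected squared dual norms add up to $2d$. Hence
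$$\mathbb E\phi(Z)\le2\eta\|\omega\|_2^2\big(V^2+4\pi S^2d/b\big).$$

We next bound the fluctuation. As a function of the standard Gaussian $\Sigma^{-1/2}\gamma$, the variable $\phi(Z)$ is Lipschitz with constant $\sqrt{4\pi/b}\,WS\kappa\|\omega\|_2$. Changing $g_i$ changes it by at most $2WV|\omega_i|$. Apply Gaussian concentration conditionally on the $g_i$, and then the bounded differences inequality, both in their exponential moment forms [25]. This gives
$$\log\mathbb Ee^{\lambda(\phi(Z)-\mathbb E\phi(Z))}\le\tfrac12\lambda^2W^2\|\omega\|_2^2\big(V^2+4\pi S^2\kappa^2/b\big).$$
Substitute $S=7V$ in both bounds.

### D. Proof of Proposition 4

Consider a valid centering block and a set $I$ with $|I|\ge\nu$. Let $X_I$ be the average of the honest compression errors $\hat g-g$ over $I$ and over the block. Put $a^2=2\pi S^2/(bn|I|)$. Lemma 3(1) gives $\mathbb E\exp(|X_I|_\Sigma^2/(4a^2))\le2^{d/2}$, so
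$$\mathbb P(|X_I|_\Sigma>S/4)\le2^{d/2}e^{-bn\nu/(128\pi)}.$$
Take a union bound over at most $2^m$ sets. Except with probability $\delta/(2T)$, all the corresponding honest averages are within $V+S/4$ of $\nabla F(x)$ in $|\cdot|_\Sigma$.

In that case $\nabla F(x)$ is an admissible choice of $c'$, with any $H\subseteq\Omega$. For any admissible pair $(c',H)$, the set $I=H\cap\Omega$ has at least $\nu$ elements. Hence $|c'-\nabla F(x)|_\Sigma\le2V+S/2$, and the next pair is valid.

The initial pair is valid because $\|\nabla F\|_*\le G$. After $r$ repetitions, $S\le6V+2^{-r}G\le7V$, so the main block is valid too. There are at most $T$ centering blocks, which gives the stated probability.

### E. Proof of Propositions 5 and 6

Each argument of $\phi_k$ or $\phi_k^{HJ}$ is a fixed linear combination of the honest decoded errors in one main block. In $E_1$, the coefficients satisfy $\|\omega\|_2^2\le1/(mh)$. For $I\subseteq I'$, the difference $\tilde g_k^{I'}-\tilde g_k^I$ has
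$$\|\omega\|_2^2=\frac{a_k^2}h\Big(\frac1{|I|}-\frac1{|I'|}\Big).$$
In $E_2(H)$ and $E_3(H)$, this is at most $2\alpha/(\nu h)$.

The functions, the weights $\mu_{k-1}$, and the validity of the block are all determined before the block starts. Apply Lemma 3(2) conditionally, one block at a time. For every $\lambda'>0$ and for $j=2,3$, we obtain
$$\frac1{\lambda'}\log\mathbb Ee^{\lambda'E_1}\le\frac{CK}{mh}\big(\eta\Gamma^2+\lambda'W^2\sigma^2\big),$$
$$\frac1\lambda\log\mathbb Ee^{\lambda E_j(H)}\le\frac{C\alpha K}{\nu h}\big(\eta\Gamma^2+\lambda W^2\sigma^2\big).$$

Markov's inequality at level $\delta/6$, with the best $\lambda'$, proves Proposition 5. For Proposition 6, apply it at level $\delta/(6|\mathcal H|)$ to each pair $(j,H)$, and substitute the value of $\lambda$. If $\alpha=0$, the left-hand side of Proposition 6 is zero.

### F. Proof of Lemma 7

Write
$$\langle g_k^H,w_k-w^\star\rangle=\langle\xi_k,w_k-w^\star\rangle+\langle g_k^H-\xi_k,u_k^H-w^\star\rangle+\langle g_k^H-\xi_k,w_k-u_k^H\rangle.$$
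By (2), the first two terms, summed over $k$, are at most
$$\frac{2R^2}\eta-\sum_k\Big(\frac{D(w_k,w_{k-1})}\eta+2\Delta_k^H\Big).$$

For the third term, use $g_k^H-g_k^J=\zeta_k^{HJ}-\zeta_k^{JH}$. This gives
$$\begin{aligned}\langle g_k^H-g_k^J,w_k-u_k^H\rangle-2\Delta_k^H&=M_k(H,J)+\langle\zeta_k^{HJ},u_k^J-u_k^H\rangle-\Delta_k^J-\Delta_k^H\\&\le M_k(H,J)+\phi_k^{HJ}(\zeta_k^{HJ}).\end{aligned}\tag{8}$$
We average (8) over $J\sim\mu_k$ and treat its two terms separately.

Let $Z_k$ be the normalizing constant in (4). Then
$$\lambda\sum_J\mu_k(J)M_k(H',J)=\log\frac{\mu_k(H')}{\mu_{k-1}(H')}+\log Z_k\qquad\text{for all }H'\in\mathcal H.$$
By skew-symmetry, the left-hand side has mean zero under $H'\sim\mu_k$. Hence $\log Z_k=-\operatorname{KL}(\mu_k\|\mu_{k-1})$. On the other hand, the Gibbs variational inequality gives
$$\lambda\sum_J\mu_k(J)\phi_k^{HJ}(\zeta_k^{HJ})\le\operatorname{KL}(\mu_k\|\mu_{k-1})+\log\sum_J\mu_{k-1}(J)e^{\lambda\phi_k^{HJ}(\zeta_k^{HJ})}.$$

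The two KL terms cancel. This removes $\mu_k$, which the adversary can correlate with the current honest noise. The terms $\log(\mu_k(H)/\mu_{k-1}(H))$ sum to at most $\log|\mathcal H|$. Since $H\subseteq\Omega$, we conclude that
$$\sum_k\Big(\langle\tilde g_k^H,w_k-w^\star\rangle+\frac{D(w_k,w_{k-1})}\eta\Big)\le\frac{2R^2}\eta+\frac{\log|\mathcal H|}\lambda+E_3(H).$$

Finally, the definition of $\phi_k$ gives
$$\langle\nabla_k-\tilde g_k^H,w_k-w^\star\rangle-\frac{D(w_k,w_{k-1})}{2\eta}\le\phi_k\big(\nabla_k-\tilde g_k^{[m]}\big)+\phi_k\big(\tilde g_k^{[m]}-\tilde g_k^H\big).$$
Sum this over $k$ and add it to the previous inequality.

### G. Proof of Lemma 9

Fix a worker and drop its index. For its delivered messages $y_1,y_2,\dots$, let
$$Z_t=\prod_{l\le t}\frac{q_l(y_l)}{p_l(y_l)},\qquad\rho_t=\frac{Z_t}{\max_{0\le l\le t}Z_l}.$$
Then $\rho_0=1$ and $\rho_t=\min\{1,\rho_{t-1}q_t(y_t)/p_t(y_t)\}$.

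The adversary treats the workers independently. If an uncorrupted worker is about to send $y$, the adversary leaves it alone with probability $\min\{1,p_t(y)/(\rho_{t-1}q_t(y))\}$ and corrupts it otherwise. Every corrupted worker, including a newly corrupted one, sends a message drawn with probabilities proportional to $(p_t-\rho_{t-1}q_t)_+$.

We claim that, given the master's view after round $t$, the statuses of the workers are independent and each worker is uncorrupted with its own probability $\rho_t$. Assume this at time $t-1$. The next announcement depends only on the view and on fresh coins, so it does not change this conditional law.

The probability that a worker is uncorrupted after round $t$ and sends $y$ is $\min\{\rho_{t-1}q_t(y),p_t(y)\}$. The remaining probability is $\sum_y(p_t(y)-\rho_{t-1}q_t(y))_+$. Hence the probability that it is corrupted and sends $y$ is $(p_t(y)-\rho_{t-1}q_t(y))_+$. These two contributions add up to $p_t(y)$, and Bayes' rule gives the claim at time $t$. In particular, the view has law $\mathbb P_0$.

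The worker is therefore corrupted with probability
$$\mathbb E_0(1-\rho_T)\le\mathbb E_0\max_t\log Z_t-\mathbb E_0\log Z_T=\mathbb E_0\max_t\log Z_t+\mathcal K.$$
Under $\mathbb P_0$, the process $Z_t-1-\log Z_t$ is a nonnegative submartingale with final mean $\mathcal K$. For $a>0$, Doob's inequality gives
$$\mathbb P_0\big(\max_t\log Z_t\ge a\big)\le\frac{\mathcal K}{e^a-1-a}\le\frac{2\mathcal K}{a^2}.$$
The integral of $\min\{1,2\mathcal K/a^2\}$ over $a>0$ is $\sqrt{8\mathcal K}$.

### H. Proof of Lemma 10

For the first pair, use $\Sigma_1\in\mathcal C$ to choose a symmetric law on the dual unit sphere with covariance $\Sigma_0=\Sigma_1$. By Cauchy–Schwarz, $p(y)\langle u,z_y\rangle^2\le u^\top\Sigma_0u$ for every $u$. So each of the at most $2^b$ terms $p(y)|z_y|_{\Sigma_0}^2$ is at most one.

For the second pair, let $\gamma\sim N(0,\Sigma_1)$ and $z=\gamma\,\mathbf 1\{\|\gamma\|_*\le4\tau\}/(4\tau)$. Truncation occurs with probability at most $1/16$. By Cauchy–Schwarz, it removes at most a fraction $\sqrt3/4<1/2$ of the second moment in any direction. Thus $\Sigma_0\succeq\Sigma_1/(32\tau^2)$. By Jensen's inequality and symmetry,
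$$p(y)e^{\langle u,z_y\rangle}\le\mathbb E\cosh\langle u,z\rangle\le\mathbb E\cosh\frac{\langle u,\gamma\rangle}{4\tau}\le e^{u^\top\Sigma_0u}.$$
Taking $u=\Sigma_0^{-1}z_y/2$ gives $|z_y|_{\Sigma_0}^2\le4\log(1/p(y))$. The sum is therefore at most $4b\log2\le3b$. By Jensen's inequality, it is also at most $\mathbb E|z|_{\Sigma_0}^2=d$.

### I. Proof of Lemma 12

*Committees.* Each committee is a uniform $q$-subset, independent of the Byzantine set. By Hoeffding's inequality for sampling without replacement, every committee has Byzantine fraction at most $\bar\alpha$, except with probability $\delta/4$. Either $q=m$, or $q\ge q_0$ and $\bar\alpha<1/2$. In both cases every committee has a strict honest majority. Condition on such committees.

*Centering.* In a valid sweep, the honest reports in committee $j$ are independent with mean $y^\star(j)$, where $y^\star=\mathbb E\,\ell(g-c)$ and $c+U^\top y^\star=\nabla F(x)$. An honest average over $n'$ sweeps misses this mean by more than $S/8$ with probability at most $2e^{-n'/128}$. By a union bound, no such miss occurs in any valid repetition, except with probability $\delta/4$.

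The medians are then within $S/8$ of their targets, so the new center is within $S/4$ of $\nabla F(x)$. Thus validity is preserved, and the range after $r$ repetitions is at most $4V/3+4^{-r}G\le2V$.

*Honest deviations.* Let $y_k^\star=a_k\mathbb E\,\ell(g-c_k)$ and $e_k=\hat y_k-y_k^\star$. Then $\xi_k-\nabla_k=U^\top(e_k+\psi_k)$. Fix $j$, and let $X_k$ be either $y_k^{ij}-y_k^\star(j)$ for one honest member, or $q^{-1/2}$ times the sum of these differences over all honest members. Set $X_k=0$ at invalid steps. Each $X_k$ is conditionally $2V$-sub-Gaussian.

We use the scalar case of [26, Thm. 1]. For predictable $v_l(j)$, it states that with probability at least $1-\delta'$,
$$\Big|\sum_{l\le k}v_l(j)X_l\Big|\le2VQ_k^j\sqrt{2\log\frac{Q_k^j}{Q_0^j\delta'}}\qquad\text{for all }k.$$
Take $\delta'=\delta/(12NmT)$, and note that $Q_k^j/Q_0^j\le3N\sqrt T$. Combine this with the sub-Gaussian tail bound and its maximal version for sums. There are at most $N(q+1)(K+2)\le6NmT$ events. So except with probability $\delta/2$, all these sequences satisfy, for all $k$,
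$$|X_k|\le\Lambda,\qquad\Big|\sum_{l\le k}X_l\Big|\le\Lambda\sqrt K,\qquad\Big|\sum_{l\le k}v_l(j)X_l\Big|\le\Lambda Q_k^j.\tag{9}$$

*The filter.* Because honest members form a majority, the two medians obey the same deviation bounds as an honest member does in (9). Hence no honest member is discarded. Every retained member has deviations at most $3\Lambda Q_k^j$ and $3\Lambda\sqrt K$.

Let $\Omega_l^j$ be the set retained at step $l$. Apply (9) to the honest sum, and bound each Byzantine member at the last step, up to $k$, at which it was retained. For every $k$, this gives
$$\Big|\sum_{l\le k}\sum_{i\in\Omega_l^j}v_l(j)\big(y_l^{ij}-y_l^\star(j)\big)\Big|\le\Lambda Q_K^j(\sqrt q+3\bar\alpha q).$$
The weights $1/|\Omega_l^j|$ are nondecreasing and lie in $[1/q,2/q]$. By summation by parts, inserting them multiplies the bound by at most $3/q$. This gives $|\sum_lv_l(j)e_l(j)|\le\beta Q_K^j$. The same argument for $B_k^{ij}$ gives $|\sum_le_l(j)|\le\beta\sqrt K$. Finally,
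$$|e_k(j)|\le\frac2q\big(\Lambda\sqrt q+4V\bar\alpha q\big)\le\beta.$$
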